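# A Sharp Logarithmic Tolerance to Varying Adjoint Mismatch for Primal-Dual Algorithms with a Strongly Monotone Primal Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Contreras, Pesquet, and Savanier proved weak convergence of the Condat-Vũ algorithm when the adjoint of a measurement operator $H$ is replaced by surrogates $K_n$. They assume that $\overline KH$ is cocoercive for some $\overline K$ and that $\sum_n\|K_n-\overline K\|<+\infty$. We determine how far summability can be relaxed. Suppose that a fixed point exists, that the primal part of the problem is strongly monotone with sector angle $\vartheta$, that the step sizes are admissible, and that the relaxation parameters stay away from the ends of their range. Then the primal iterates converge strongly as soon as
$$\|K_n-\overline K\|=o\big((\log n)^{-1/2-\vartheta/\pi}\big).$$
For every $\vartheta\in[0,\pi/2[$, this condition is optimal among nonincreasing bounds on $\|K_n-\overline K\|$ over the class of Hilbert space problems. It follows from a dimension-free last-iterate estimate. Without strong monotonicity, we prove weak convergence when $K_n-\overline K$ is the sum of a summable term and a square-summable term satisfying a range condition, which contains the original theorem. The results extend to the Loris-Verhoeven algorithm.

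**Key words.** Adjoint mismatch, primal-dual algorithms, nonsummable errors, last-iterate convergence, sectorial operators.

**AMS subject classifications.** 65K10, 90C25, 47H05, 94A08

## 1. Introduction

Penalized least-squares problems in imaging are often solved by primal-dual proximal methods, such as the Condat-Vũ (CV) algorithm [8, 19] and the Loris-Verhoeven (LV) algorithm [13]. Each iteration applies the measurement operator $H$ and its adjoint. In tomography, the adjoint is commonly replaced by a cheaper backprojector $K_n$, which may change with the iteration number $n$. If $K_n$ approaches an operator $\overline K$, one would like the algorithm to reach an equilibrium associated with $\overline K$. This paper asks how fast $K_n$ must approach $\overline K$.

The existing analyses require $\|K_n-\overline K\|\le\omega_n$ with $\sum_n\omega_n<+\infty$. This hypothesis appears in [6] for the proximal gradient algorithm. It is used by Chouzenoux, Contreras, Pesquet, and Savanier in [5, Theorem 3.7], the result that we improve, and again in [7] for monotone+Lipschitz inclusions. For a fixed surrogate, the Chambolle-Pock and primal-dual Douglas-Rachford methods are studied in [12, 14] under primal and dual strong convexity. Pesquet and Roldán [15] recently treated semimonotone problems arising from a fixed surrogate.

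A varying surrogate is also a source of errors in the gradient step. For the nonaccelerated method applied to convex saddle point problems, Rasch and Chambolle [16, Corollary 3.4] show that the gap at the averaged iterates vanishes when these errors are $O(n^{-s})$ with $s>1/2$. Nonsummable errors in proximal point and Tseng algorithms are considered in [11]. We are not aware of an earlier sharp condition for the last primal iterate of CV, even when $\overline K=H^*$.

Our main result concerns the case $\lambda>0$, where $\lambda$ is the sum of the monotonicity modulus of $\overline KH$ and the strong convexity modulus of the primal penalty. This is the regime of the convergent mismatched CV and LV experiments in [5, Section 6.1]. The iteration need not be a contraction there, since the dual variable can accumulate errors over many time scales. Theorem 3.10 shows that the errors are amplified in the primal iterate by at most a multiple of $(\log n)^{1/2+\vartheta/\pi}$. The angle $\vartheta$ measures the asymmetry caused by the mismatch. Theorem 4.1 shows that this amplification occurs.

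The table summarizes the conditions obtained under Assumption 3.2, for relaxation parameters in a compact subset of the open admissible interval. Each condition is sufficient, and is also necessary for the conclusion to hold on the whole class of problems.

| Class | Conclusion | Condition |
|---|---|---|
| $\lambda\ge0$ | $(x_n,u_n)$ converges weakly | $\sum\omega_n<+\infty$ (sufficiency is in [5] for cocoercive $\overline KH$) |
| $\lambda>0$ | $(x_n,u_n)$ converges weakly | $\sum\omega_n^2<+\infty$ |
| $\lambda>0$, angle at most $\vartheta$ | $x_n$ converges strongly to the primal equilibrium | $\omega_n(\log n)^{1/2+\vartheta/\pi}\to0$ (necessity for nonincreasing $\omega_n$) |

The first two rows follow from a quasi-Fejér argument and short examples. The third is the main contribution, and its proof adapts several known devices. Comparing averages over shrinking final windows comes from Shamir and Zhang [18]. Logarithmic last-iterate lower bounds built on maxima of affine functions appear in [10]. Lemma 3.7 is an analogue of Brézis's regularizing effect [4]. We prove it by hole filling and use it in a Campanato iteration, two techniques described in [9]. Lemma 3.9 uses a multiplier of Zames-Falb type [20], and the link between sector angles and cyclic inequalities is classical [2]. The unbounded amplification is akin to the failure of sup-norm maximal regularity [1].

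Section 2 fixes the setting. Section 3 proves the convergence results for CV, and section 4 proves their optimality. Section 5 treats LV.

## 2. Preliminaries

### 2.1. Notation and background

We follow the notation of [3]. The spaces $\mathcal H,\mathcal G,\mathcal L$ are real Hilbert spaces, and $\mathcal B(\mathcal H,\mathcal G)$ is the space of bounded linear operators. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$. A linear operator $L$ is $\eta_L$-cocoercive if $\langle Lx,x\rangle\ge\eta_L\|Lx\|^2$ for every $x$, with $\eta_L>0$. We use two standard facts.

**(F1)** [3, Lemma 5.31] Let nonnegative sequences satisfy $a_{n+1}+b_n\le(1+\mu_n)a_n+\mu_n'$, with $(\mu_n)$ and $(\mu'_n)$ summable. Then $(a_n)$ converges and $\sum b_n<+\infty$.

**(F2)** [3, Lemma 2.47 and Corollary 4.28] Let $T$ be nonexpansive with $\operatorname{Fix}T\ne\varnothing$. If $z_n-Tz_n\to0$ and $(\|z_n-\tilde z\|)$ converges for every $\tilde z\in\operatorname{Fix}T$, then $(z_n)$ converges weakly to a fixed point of $T$.

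### 2.2. Problem statement

Let $H\in\mathcal B(\mathcal H,\mathcal G)$, $D\in\mathcal B(\mathcal H,\mathcal L)$, $f\in\Gamma_0(\mathcal H)$, $g\in\Gamma_0(\mathcal L)$, and $y\in\mathcal G$. The underlying problem is
$$\underset{x\in\mathcal H}{\text{minimize}}\quad\tfrac12\|Hx-y\|^2+f(x)+g(Dx).$$
Replacing $H^*$ by $\overline K\in\mathcal B(\mathcal G,\mathcal H)$ in its optimality conditions gives the equilibrium set
$$\overline{\mathcal F}=\{(x,u)\in\mathcal Z\mid \overline Ky\in\partial f(x)+Lx+D^*u,\ u\in\partial g(Dx)\},$$
where $\mathcal Z=\mathcal H\times\mathcal L$ and $L=\overline KH$. We denote by $\mathcal A$ the maximally monotone operator $(x,u)\mapsto(\partial f(x)+D^*u)\times(\partial g^*(u)-Dx)$.

## 3. The mismatched Condat-Vũ algorithm

### 3.1. CV algorithm

Given $\tau,\sigma>0$ and surrogates $K_n\in\mathcal B(\mathcal G,\mathcal H)$, the algorithm reads
$$
\text{for }n=0,1,\ldots\quad\left\lfloor
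\begin{aligned}
\xi_n&=\operatorname{prox}_{\tau f}\big(x_n-\tau(K_n(Hx_n-y)+D^*u_n)\big)\\
v_n&=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(2\xi_n-x_n)\big)\\
x_{n+1}&=x_n+\Theta_n(\xi_n-x_n)\\
u_{n+1}&=u_n+\Theta_n(v_n-u_n).
\end{aligned}\right.\tag{3.1}
$$

**Notation 3.1.**

(i) Set $z_n=(x_n,u_n)$, $p_n=(\xi_n,v_n)$, and $r_n=z_n-p_n$.

(ii) Set $P(x,u)=(x/\tau-D^*u,\ u/\sigma-Dx)$ and $\langle\cdot,\cdot\rangle_P=\langle\cdot,P\,\cdot\rangle$.

(iii) Fix $\rho\ge0$ such that $f_0=f-\frac\rho2\|\cdot\|^2$ is convex. Set
$$L_\rho=L+\rho\,\mathrm{Id},\qquad S=\tfrac12(L_\rho+L_\rho^*),\qquad|x|_S^2=\langle Sx,x\rangle,\qquad\lambda=\inf_{\|x\|=1}\langle Sx,x\rangle.$$

(iv) When $\lambda>0$, set
$$\vartheta=\arctan\big\|\tfrac12S^{-1/2}(L-L^*)S^{-1/2}\big\|,\qquad\alpha=\frac12+\frac\vartheta\pi,\qquad\beta=1-\frac{2\vartheta}\pi.$$

Equivalently, $\vartheta$ is the smallest angle such that $|\arg\langle L_\rho w,w\rangle|\le\vartheta$ for all nonzero $w$ in the complexification of $\mathcal H$. It vanishes when $\overline K=H^*$. Note that $2\alpha=2-\beta$.

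**Assumption 3.2.** *We have $\tau\sigma\|D\|^2<1$ and $\overline{\mathcal F}\neq\varnothing$. For some $\eta>1/2$, one of the following holds:*

(a) *$\eta\|P^{-1}(Lx,0)\|_P^2\le\langle Lx,x\rangle$ for every $x\in\mathcal H$;*

(b) *$\eta\|P^{-1}(L^*x,0)\|_P^2\le\langle L_\rho x,x\rangle$ for every $x\in\mathcal H$.*

*Moreover, $\{\Theta_n\}\subset[0,\delta]$, where $\delta=2-1/(2\eta)$.*

Condition (a) is exactly the cocoercivity hypothesis of [5, Theorem 3.7]. Put $\chi=\tau^{-1}-\sigma\|D\|^2$. Since $\|(x,u)\|_P^2\ge\chi\|x\|^2$, we have $\|P^{-1}(x,0)\|_P^2\le\|x\|^2/\chi$. Thus (a) holds if $L$ is $\eta_L$-cocoercive and $\chi\eta_L>1/2$. Likewise, (b) holds if $2\chi\lambda>\|L\|^2$. This second case allows a nonmonotone $L$ compensated by $f$, a situation also studied in [7, 15]. In both cases $S$ is positive semidefinite.

With $e_n=(K_n-\overline K)(Hx_n-y)$, iteration (3.1) becomes
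$$Pr_n-(Lx_n-\overline Ky+e_n,0)\in\mathcal Ap_n,\qquad z_{n+1}=z_n-\Theta_nr_n.\tag{3.2}$$
A solution of (3.2) for an arbitrary sequence $(e_n)$ in $\mathcal H$ is called a *trajectory*. It is *exact* if $e_n\equiv0$. Let
$$\overline T\colon z=(x,u)\mapsto J_{P^{-1}\mathcal A}\big(z-P^{-1}(Lx-\overline Ky,0)\big).$$
Then $\operatorname{Fix}\overline T=\overline{\mathcal F}$. Since the resolvent is nonexpansive for $\|\cdot\|_P$,
$$\|p_n-\overline Tz_n\|_P\le\|P^{-1}(e_n,0)\|_P.\tag{3.3}$$

**Lemma 3.3.** *Under Assumption 3.2, there is $c_0>0$, depending only on $\eta$, $\|L\|$, and $\|P^{-1}\|$, with the following properties.*

(i) *If $\Delta$ denotes the difference between two trajectories with the same relaxation parameters, then*
$$\|\Delta z_{n+1}\|_P^2+c_0\Theta_n(\delta-\Theta_n)\big(\|\Delta r_n\|_P^2+|\Delta\xi_n|_S^2\big)\le\|\Delta z_n\|_P^2-2\Theta_n\langle\Delta e_n,\Delta\xi_n\rangle.$$

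(ii) *Along an exact trajectory,*
$$c_0(\delta-\Theta_n)\big(\|r_{n+1}-r_n\|_P^2+|\xi_{n+1}-\xi_n|_S^2\big)\le\Theta_n\big(\|r_n\|_P^2-\|r_{n+1}\|_P^2\big).$$

*Proof.* Take any two instances of the inclusion in (3.2), and put $t=\|\Delta r\|_P$. Monotonicity of $\partial f_0$ and $\partial g^*$ gives
$$W:=\langle\Delta r,\Delta z\rangle_P-\langle\Delta e,\Delta\xi\rangle\ge t^2+\langle L\Delta x,\Delta\xi\rangle+\rho\|\Delta\xi\|^2.$$

In case (a), let $s=\langle L\Delta x,\Delta x\rangle^{1/2}$. Then $\langle L\Delta x,\Delta\xi\rangle\ge s^2-st/\sqrt\eta$, so that
$$2W\ge\delta t^2+2\big(s-t/(2\sqrt\eta)\big)^2+2\rho\|\Delta\xi\|^2.$$
We also have $|\Delta\xi|_S^2\le2s^2+2\|L\|\|P^{-1}\|t^2+\rho\|\Delta\xi\|^2$.

In case (b), let $s=|\Delta\xi|_S$. Then $W\ge t^2+s^2+\langle\Delta x-\Delta\xi,L^*\Delta\xi\rangle$, so that
$$2W\ge\delta t^2+2\big(s-t/(2\sqrt\eta)\big)^2.$$

Since $\delta<2$, both cases yield, for every $\Theta\in[0,\delta]$,
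$$2W-\Theta t^2\ge c_0(\delta-\Theta)\big(t^2+|\Delta\xi|_S^2\big).$$
Expanding $\|\Delta z_n-\Theta_n\Delta r_n\|_P^2$ now gives (i). For (ii), compare steps $n+1$ and $n$. Then $\Delta z=-\Theta_nr_n$ and $2W-\Theta_nt^2=\Theta_n(\|r_n\|_P^2-\|r_{n+1}\|_P^2)$. ∎

### 3.2. Weak convergence of the primal-dual pair

We begin with an extension of [5, Theorem 3.7] that needs no strong monotonicity.

**Theorem 3.4.** *Suppose that Assumption 3.2 holds and that $\sum\Theta_n(\delta-\Theta_n)=+\infty$. Let $K_n-\overline K=A_n+S^{1/2}B_n$, where $(A_n)$ and $(B_n)$ are bounded in $\mathcal B(\mathcal G,\mathcal H)$ and, with the convention $0/0=0$,*
$$\mu_n=\Theta_n\Big(\|A_n\|+\frac{\|B_n\|^2}{\delta-\Theta_n}\Big)$$
*is summable. Then the sequence $((x_n,u_n))$ generated by (3.1) converges weakly to a point of $\overline{\mathcal F}$.*

*Proof.* Fix $\tilde z=(\tilde x,\tilde u)\in\overline{\mathcal F}$. Put $\varphi_n=\|z_n-\tilde z\|_P$ and $\pi_n=\Theta_n(\delta-\Theta_n)$, and let $C$ denote constants independent of $n$. Lemma 3.3(i) with relaxation $1$ shows that $\overline T$ is nonexpansive. By (3.3),
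$$\|Hx_n-y\|+\|\xi_n-\tilde x\|\le C(1+\varphi_n).$$
Young's inequality therefore gives
$$2\Theta_n|\langle e_n,\xi_n-\tilde x\rangle|\le C\mu_n(1+\varphi_n^2)+c_0\pi_n|\xi_n-\tilde x|_S^2.$$
Comparing with the constant trajectory $\tilde z$ in Lemma 3.3(i), we obtain
$$\varphi_{n+1}^2+c_0\pi_n\|r_n\|_P^2\le\varphi_n^2+C\mu_n(1+\varphi_n^2).$$
By (F1), $(\varphi_n)$ converges and $\sum\pi_n\|r_n\|_P^2<+\infty$. In particular, $\|e_n\|\le C(\|A_n\|+\|B_n\|)$ and $\Theta_n\|e_n\|^2\le C\mu_n$.

The sequence $\varrho_n=\|z_n-\overline Tz_n\|_P$ is bounded, and $\sum\pi_n\varrho_n^2<+\infty$ by (3.3). An exact step does not increase the residual, by Lemma 3.3(ii). Moreover, $z_{n+1}$ lies within $C\Theta_n\|e_n\|$ of the exact update of $z_n$. Hence $\varrho_{n+1}\le\varrho_n+C\Theta_n\|e_n\|$, and Young's inequality gives
$$\varrho_{n+1}^2\le\varrho_n^2+C(\mu_n+\pi_n\varrho_n^2).$$
Thus $(\varrho_n)$ converges. Its limit is $0$ because $\sum\pi_n=+\infty$. We conclude by (F2). ∎

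Taking $B_n=0$ recovers [5, Theorem 3.7]. If $\lambda>0$ and $\sup\Theta_n<\delta$, we may take $A_n=0$, and $\sum\|K_n-\overline K\|^2<+\infty$ is enough.

### 3.3. Strong convergence of the primal iterates

Beyond square summability the dual iterates can be unbounded (Proposition 4.3), so a different argument is needed. The following assumption is in force throughout this subsection.

**Assumption 3.5.** *Assumption 3.2 holds, $\lambda>0$, and $0<\underline\Theta\le\Theta_n\le\overline\Theta<\delta$ for every $n$.*

Here $c$ and $C$ denote positive constants depending only on $\|P\|$, $\|P^{-1}\|$, $\|L\|$, $\rho$, $\lambda$, $\eta$, $\underline\Theta$, and $\overline\Theta$. Diameters in $\mathcal Z$ refer to $\|\cdot\|_P$. Lemma 3.3(i) and Young's inequality give
$$\|\Delta z_{n+1}\|_P^2+c\big(\|\Delta r_n\|_P^2+\|\Delta\xi_n\|^2\big)\le\|\Delta z_n\|_P^2+C\|\Delta e_n\|^2.\tag{3.4}$$
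In particular, all points of $\overline{\mathcal F}$ have the same primal component $\tilde x$.

The next lemma uses the convexity of $f$ and $g^*$ beyond the monotonicity of their subdifferentials.

**Lemma 3.6.** *For every trajectory there are real numbers $\ell_n$ such that, for all $i$ and $j$,*
$$\ell_i-\ell_j\le\langle r_i,p_i-p_j\rangle_P+\langle L_\rho\xi_j,\xi_i-\xi_j\rangle+C\big(\|r_i\|_P+\|r_j\|_P+\|e_j\|\big)\|\xi_i-\xi_j\|.\tag{3.5}$$

*Proof.* Write $Pr_n=(s_n,t_n)$ and $h_n=e_n-s_n+L(x_n-\xi_n)$. The subgradient inequalities associated with (3.2) are
$$
\begin{aligned}
g^*(v_i)-g^*(v_j)&\le\langle t_i+D\xi_i,v_i-v_j\rangle,\\
f_0(\xi_j)-f_0(\xi_i)&\le\langle L_\rho\xi_j+h_j+D^*v_j-\overline Ky,\xi_i-\xi_j\rangle.
\end{aligned}
$$
Add them, and set $\ell_n=g^*(v_n)-f_0(\xi_n)+\langle\overline Ky,\xi_n\rangle-\langle D\xi_n,v_n\rangle$. This gives
$$\ell_i-\ell_j\le\langle t_i,v_i-v_j\rangle+\langle L_\rho\xi_j+h_j,\xi_i-\xi_j\rangle.$$
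Finally, $\langle t_i,v_i-v_j\rangle=\langle r_i,p_i-p_j\rangle_P-\langle s_i,\xi_i-\xi_j\rangle$. ∎

**Lemma 3.7.** *Along an exact trajectory, for every $m\ge1$,*
$$\|r_m\|_P\le\frac Cm\operatorname{diam}\{z_0,\dots,z_m\}.$$

*Proof.* Let $R$ be this diameter and let $\varrho_k=\|r_k\|_P$. By Lemma 3.3(ii), $(\varrho_k)$ is nonincreasing. Also $\varrho_0\le R/\underline\Theta$. Fix $0\le i<j\le m$, and put $h=j-i$ and
$$\Lambda=\sum_{k=i}^{j-1}\big(\|r_{k+1}-r_k\|_P+\|\xi_{k+1}-\xi_k\|\big).$$
Lemma 3.3(ii) and the Cauchy-Schwarz inequality give $\Lambda^2\le Ch(\varrho_i^2-\varrho_j^2)$.

Sum (3.5) over the pairs $(k+1,k)$ with $i\le k<j$, and the pair $(i,j)$. The left-hand sides cancel. Since
$$p_{k+1}-p_k=-\Theta_kr_{k+1}+(\Theta_k-1)(r_{k+1}-r_k)$$
and $\|p_i-p_j\|_P\le CR$, the first terms on the right add up to at most $-\underline\Theta h\varrho_j^2+\varrho_i\Lambda+C\varrho_iR$. The second terms add up to
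$$\sum_{k=i}^{j-1}\langle L_\rho(\xi_k-\xi_j),\xi_{k+1}-\xi_k\rangle\le C\Lambda^2.$$
The third terms add up to at most $C\varrho_i\Lambda$. As $\varrho_i\Lambda\le C\varrho_iR+\Lambda^2$, there is a constant $C_1>0$ such that
$$\varrho_j^2\le C_1\big(\varrho_iR/h+\varrho_i^2-\varrho_j^2\big).$$
With $q=\sqrt{C_1/(1+C_1)}<1$, this implies $\varrho_j^2\le q^2\varrho_i^2+\varrho_iR/h$. Hence
$$\varrho_j\le q\varrho_i+\frac{R}{2q(j-i)}.$$

Let $M=\max_{j\le m}j\varrho_j$ and $\gamma=(1+q)/2$. If $(1-\gamma)j\ge2$, take $i=\lceil\gamma j\rceil$. Then $j-i\ge(1-\gamma)j/2$, and so $j\varrho_j\le(q/\gamma)M+CR$. For the remaining $j$, we have $j\varrho_j\le CR$. Thus $M\le(q/\gamma)M+CR$, which gives $M\le CR$. ∎

For a sequence $a=(a_k)$ of vectors or numbers and $n\ge1$, define
$$[a]_n=\max_{1\le m\le n}\Big(\frac1m\sum_{k=n-m}^{n-1}\|a_k\|^2\Big)^{1/2}.$$
This quantity is at most $\max_{k<n}\|a_k\|$.

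**Lemma 3.8.** *There is an integer $Q\ge2$, depending on the same parameters as $C$, with the following property. Given a trajectory, $\tilde z\in\overline{\mathcal F}$, and $n\ge1$, set $N=\lfloor\log_Qn\rfloor$ and, for $0\le a\le N$,*
$$m_a=Q^{N-a},\qquad I_a=\{n-m_a,\dots,n-1\},\qquad\varepsilon_a=[e]_n+2^{-a}\frac{\|z_0-\tilde z\|_P}{\sqrt n}.$$
*Then*
$$\big(\operatorname{diam}\{z_{n-m_a},\dots,z_n\}\big)^2+\sum_{k\in I_a}\|r_k\|_P^2\le Cm_a\varepsilon_a^2,\qquad\sum_{k\in I_0}\|\xi_k-\tilde x\|^2\le Cm_0\varepsilon_0^2.\tag{3.6}$$

*Proof.* Put $\varepsilon=[e]_n$ and $\operatorname{osc}(m)=\operatorname{diam}\{z_{n-m},\dots,z_n\}$. Let $m\le n$ and $1\le m'\le m/2$. Let $(z'_k)_{k\ge n-m}$ be the exact trajectory issued from $z_{n-m}$, with the same relaxation parameters. By (3.4),
$$\max_{n-m\le k\le n}\|z_k-z_k'\|_P^2+\sum_{k=n-m}^{n-1}\|r_k-r_k'\|_P^2\le Cm\varepsilon^2.$$
Lemma 3.7 then gives $\|r'_k\|_P\le C(\operatorname{osc}(m)+\sqrt m\,\varepsilon)/m$ for $n-m'\le k\le n$. Consequently,
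$$\operatorname{osc}(m')\le C_2\frac{m'}m\operatorname{osc}(m)+C\sqrt m\,\varepsilon,\qquad\sum_{k=n-m'}^{n-1}\|r_k\|_P^2\le C\Big(\frac{\operatorname{osc}(m)^2}m+m\varepsilon^2\Big).\tag{3.7}$$

Choose $Q\ge2$ with $C_2Q^{-1/2}\le1/2$. Since $m_0>n/Q$, summing (3.4) against the constant trajectory $\tilde z$ proves (3.6) for $a=0$. The numbers $\phi_a=\operatorname{osc}(m_a)/\sqrt{m_a}$ satisfy $\phi_{a+1}\le\phi_a/2+C\varepsilon$ by (3.7). Hence $\phi_a\le C\varepsilon_a$. The second inequality in (3.7), with $(m,m')=(m_{a-1},m_a)$, bounds the residuals for $a\ge1$. ∎

The exponent $\alpha$ comes from the following inequality.

**Lemma 3.9.** *Let $d_1,\dots,d_N\in\mathcal H$ and $\varepsilon\ge0$ satisfy*
$$\sum_{a<t\le s\le b}\langle L_\rho d_s,d_t\rangle\le\varepsilon^2(b-a)\qquad(0\le a<b\le N).\tag{3.8}$$
*Then $\|d_1+\dots+d_N\|^2\le\dfrac3{\lambda\beta}\,\varepsilon^2N^{2\alpha}$.*

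*Proof.* Let $q=1-1/N$ and $\Gamma(\zeta)=(1-q\zeta)^{-\beta}=\sum_{h\ge0}\gamma_h\zeta^h$. We have $\gamma_0=1$ and $\gamma_{h+1}=q\frac{h+\beta}{h+1}\gamma_h$. The factors $q\frac{h+\beta}{h+1}$ lie in $[0,q]$ and are nondecreasing in $h$. Therefore
$$\nu_k=\gamma_{k-1}-2\gamma_k+\gamma_{k+1}\ge0\quad(k\ge1),\qquad\gamma_h=\sum_{k\ge1}(k-h)_+\,\nu_k.$$

Extend $d_t$ by zero to all $t\in\mathbb Z$. For each interval of $k$ consecutive integers, apply (3.8) to its intersection with $\{1,\dots,N\}$. Summing over these intervals gives
$$\sum_{t\le s}\big(k-(s-t)\big)_+\langle L_\rho d_s,d_t\rangle\le\varepsilon^2kN.$$
Multiply by $\nu_k$ and sum over $k$. With $\hat d(\zeta)=\sum_td_t\zeta^t$, Parseval's identity yields
$$\int\operatorname{Re}\big\langle L_\rho\hat d(\zeta),\Gamma(\zeta)\hat d(\zeta)\big\rangle=\sum_{t\le s}\gamma_{s-t}\langle L_\rho d_s,d_t\rangle\le\varepsilon^2N.\tag{3.9}$$
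The integral is taken over the unit circle with normalized measure.

For $|\zeta|=1$, put $w=1-q\zeta$ and $\varphi=|\arg w|$. Then $\operatorname{Re}w\ge1/N$. The inner product under the integral has modulus at least $\lambda|w|^{-\beta}\|\hat d(\zeta)\|^2$. Its argument has absolute value at most $\vartheta+\beta\varphi=\frac\pi2-\beta(\frac\pi2-\varphi)$. By concavity of the sine,
$$\cos(\vartheta+\beta\varphi)=\sin\big(\beta(\tfrac\pi2-\varphi)\big)\ge\beta\cos\varphi\ge\frac\beta{N|w|}.$$
As $|w|^{1-\beta}\ge N^{\beta-1}$, the integrand in (3.9) is at least $\lambda\beta N^{\beta-2}\|\hat d(\zeta)\|^2/|w|^2$.

The Taylor coefficients of $\hat d(\zeta)/(1-q\zeta)$ are given by $Y_0=0$ and $Y_t=qY_{t-1}+d_t$. Thus
$$\sum_{t\ge1}\|Y_t\|^2\le\frac{\varepsilon^2N^{3-\beta}}{\lambda\beta}.$$
We also have
$$\sum_td_t=Y_N+\frac1N\sum_{t<N}Y_t,\qquad\sum_{t\ge N}\|Y_t\|^2=\frac{\|Y_N\|^2}{1-q^2}.$$
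The Cauchy-Schwarz inequality gives
$$\Big\|\sum_td_t\Big\|^2\le\Big(1-q^2+\frac{N-1}{N^2}\Big)\sum_{t\ge1}\|Y_t\|^2\le\frac3N\sum_{t\ge1}\|Y_t\|^2.$$
Since $2-\beta=2\alpha$, the claim follows. ∎

We can now prove the main estimate.

**Theorem 3.10.** *Under Assumption 3.5, every trajectory satisfies, for all $\tilde z\in\overline{\mathcal F}$ and $n\ge1$,*
$$\|x_n-\tilde x\|\le C\left(\frac{\|z_0-\tilde z\|_P}{\sqrt n}+\big(\log(n+1)\big)^{\frac12+\frac\vartheta\pi}\,[e]_n\right).\tag{3.10}$$

*Proof.* We use the notation of Lemma 3.8. Let $\mathbb E_a$ denote the average over $k\in I_a$ with weights proportional to $\Theta_k$. Set
$$X_a=\mathbb E_a\xi_k,\qquad V_a=\mathbb E_a\|\xi_k-X_a\|^2,\qquad\bar\ell_a=\mathbb E_a\ell_k.$$

*Step 1: comparing two windows.* Let $a,b\in\{0,\dots,N\}$ with $b\ge a-1$. Then $\varepsilon_b\le2\varepsilon_a$. For every $w\in\mathcal Z$,
$$\|z_i-w\|_P^2-\|z_{i+1}-w\|_P^2=2\Theta_i\langle r_i,p_i-w\rangle_P+\Theta_i(2-\Theta_i)\|r_i\|_P^2.$$
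Take $w=p_j=z_j+(z_{j+1}-z_j)/\Theta_j$ with $j\in I_b$, and sum over $i\in I_a$. Both windows lie in $I_{\max\{a-1,0\}}$, so (3.6) gives
$$\sum_{i\in I_a}\Theta_i\langle r_i,p_i-p_j\rangle_P\le\tfrac12\|z_{n-m_a}-p_j\|_P^2\le Cm_a\varepsilon_a^2.$$
Now average (3.5) over $i\in I_a$ and $j\in I_b$ independently. Bounding its last term by the Cauchy-Schwarz inequality and (3.6), we get
$$\bar\ell_a-\bar\ell_b\le\langle L_\rho X_b,X_a-X_b\rangle-\lambda V_b+C\varepsilon_a^2+C\varepsilon_a\big(\|X_a-X_b\|^2+V_a+V_b\big)^{1/2}.$$
The case $b=a$ shows that $V_a\le C\varepsilon_a^2$ for every $a$. Hence, whenever $b\ge a-1$,
$$\bar\ell_a-\bar\ell_b\le\langle L_\rho X_b,X_a-X_b\rangle+C\varepsilon_a^2+C\varepsilon_a\|X_a-X_b\|.\tag{3.11}$$

*Step 2: summing along cycles.* Let $d_t=X_t-X_{t-1}$. Adding (3.11) for the pairs $(t,t-1)$ and $(t-1,t)$ gives $\lambda\|d_t\|^2\le C\varepsilon_t^2+C\varepsilon_t\|d_t\|$. Therefore $\|d_t\|\le C\varepsilon_t$.

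For $a<b$, add (3.11) for the pair $(a,b)$ and for all pairs $(t,t-1)$ with $a<t\le b$. The left-hand sides cancel, and $\|X_a-X_b\|\le C(b-a)\varepsilon_a$. We obtain
$$\sum_{a<t\le s\le b}\langle L_\rho d_s,d_t\rangle=\sum_{t=a+1}^b\langle L_\rho(X_b-X_{t-1}),d_t\rangle\le C(b-a)\varepsilon_a^2.\tag{3.12}$$

*Step 3: conclusion.* Put $R=\|z_0-\tilde z\|_P/\sqrt n$. Let $a_0$ be the first index in $\{0,\dots,N\}$ such that $2^{-a_0}R\le[e]_n$, with $a_0=N$ if there is none.

For $1\le t\le a_0$, we have $\varepsilon_t\le\varepsilon_{t-1}\le2^{2-t}R$. Hence $\|X_{a_0}-X_0\|\le CR$. If $a_0<N$, then $\varepsilon_a\le2[e]_n$ for $a\ge a_0$. By (3.12), Lemma 3.9 applies to $d_{a_0+1},\dots,d_N$ and gives
$$\|X_N-X_{a_0}\|\le CN^\alpha[e]_n.$$
Finally, $X_N=\xi_{n-1}$, and (3.6) gives $\|X_0-\tilde x\|\le C\varepsilon_0$ and $\|x_n-X_N\|\le C\|r_{n-1}\|_P\le C\varepsilon_0$. Adding these four bounds and using $N\le\log_2n$ proves (3.10). ∎

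In (3.1) the errors depend on the iterates. No a priori bound on the iterates is needed, however.

**Corollary 3.11.** *Suppose that Assumption 3.5 holds, that $\|K_n-\overline K\|\le\omega_n$, and that $\omega_n(\log n)^\alpha\to0$. Then the sequence $(x_n)$ generated by (3.1) converges strongly to $\tilde x$, and*
$$\|x_n-\tilde x\|=O\big(n^{-1/2}+[\omega]_n(\log n)^\alpha\big).$$
*In particular, the error is $O(n^{-s}(\log n)^\alpha)$ if $\omega_n=O(n^{-s})$ with $0<s<1/2$. It is $O(n^{-1/2})$ if $K_n\equiv\overline K$.*

*Proof.* Treating $m\le n/2$ and $m>n/2$ separately in the definition of $[\omega]_n$ gives
$$[\omega]_n^2\le O(n^{-1/2})+2\sup_{k\ge\sqrt n}\omega_k^2.$$
Thus $[\omega]_n(\log n)^\alpha\to0$. Let $M_n=\max_{k\le n}\|x_k-\tilde x\|$. Then
$$[e]_n\le[\omega]_n\big(\|H\tilde x-y\|+\|H\|M_{n-1}\big).$$
By (3.10), $\|x_n-\tilde x\|\le1+M_{n-1}/2$ for all large $n$. Hence $(M_n)$ is bounded and $[e]_n=O([\omega]_n)$. Apply (3.10) once more. For the particular case, note that $[\omega]_n=O(n^{-s})$ when $\omega_n=O(n^{-s})$ and $s<1/2$. ∎

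## 4. Optimality of the conditions

Throughout this section $\Theta_n\equiv1$, $f=0$, and $\rho=0$. Any operator $L$ and any errors $(e_n)$ can be produced by a mismatch. Indeed, take
$$\mathcal G=\mathcal H\times\mathbb R,\quad Hx=(x,0),\quad y=(0,-1),\quad\overline K(v,t)=Lv,\quad K_n(v,t)=Lv+te_n.\tag{4.1}$$
Then $\|K_n-\overline K\|=\|e_n\|$, and (3.1) reads
$$x_{n+1}=x_n-\tau(Lx_n+D^*u_n+e_n),\qquad u_{n+1}=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(2x_{n+1}-x_n)\big).\tag{4.2}$$

### 4.1. The logarithmic condition

**Theorem 4.1.** *Let $\vartheta\in[0,\pi/2[$, $\tau\in\,]0,2\cos\vartheta[$, and $\sigma>0$. There is $c>0$ with the following property. For every positive nonincreasing sequence $(\omega_n)$ and every infinite set $\mathbb M\subset\mathbb N$, there is an instance of (3.1) in separable Hilbert spaces such that:*

(i) *Assumptions 3.2(a) and 3.5 hold, with $\lambda=\cos\vartheta$ and angle $\vartheta$;*

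(ii) *$z_0\in\overline{\mathcal F}$, and $\|K_n-\overline K\|\le\omega_n$ for every $n$;*

(iii) *$\|x_n-\tilde x\|\ge c\,\omega_n(\log n)^{1/2+\vartheta/\pi}$ for infinitely many $n\in\mathbb M$.*

*Proof.* Fix an integer $m\ge1$ such that $(\tau^{-1}-3/m)\cos\vartheta>1/2$. For each $N\ge1$, we build a block in which bounded errors move the primal iterate a distance of order $N^\alpha$ in at most $m4^N$ steps.

*Step 1: the primal increments.* Let $\mu$ be the probability measure on $]0,+\infty[$ with density proportional to $t^{\beta-1}e^{-t}$. Its characteristic function is $h\mapsto(1-\mathrm ih)^{-\beta}$. Regard $\mathcal H_0=L^2(\mu;\mathbb C)\oplus\ell^2(\mathbb C)$ as a real Hilbert space, and let $L$ be multiplication by $e^{\mathrm i\vartheta}$. This isometry is $\cos\vartheta$-cocoercive, with $\lambda=\cos\vartheta$ and angle $\vartheta$.

Let $(b_k)$ be the canonical basis of $\ell^2(\mathbb C)$, and set
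$$d_k=(t\mapsto e^{\mathrm ikt},\ b_k),\qquad X_j=d_1+\dots+d_j,\qquad X_0=0.$$
Then $\|d_k\|=\sqrt2$, and $|\langle Ld_k,d_l\rangle|\le1$ for $k\ne l$. For $h=k-l\ge1$, the identity $\vartheta+\beta\pi/2=\pi/2$ gives
$$\langle Ld_k,d_l\rangle=\operatorname{Re}\big(e^{\mathrm i\vartheta}(1-\mathrm ih)^{-\beta}\big)=\frac{\sin(\beta\arctan(1/h))}{(1+h^2)^{\beta/2}}\le\beta h^{-1-\beta}.$$
Since $\sum_{h\ge1}\beta h^{-1-\beta}\le2$, it follows that
$$\langle Ld_k,X_k-X_j\rangle\le4\quad(j<k),\qquad\langle Ld_k,X_j-X_k\rangle\le j-k\quad(j>k).\tag{4.3}$$
Moreover, for some $c_1>0$ depending only on $\vartheta$,
$$\|X_N\|^2\ge(N\cos1)^2\,\mu(]0,1/N])\ge c_1^2N^{2\alpha}.\tag{4.4}$$

*Step 2: the operator $D$.* Put $m_j=m4^{N-j}$ for $1\le j\le N$. Choose a basis $w_1,\dots,w_N$ of $\mathbb R^N$ with
$$\|w_j\|^2=29\sigma m_j,\qquad\langle w_j,w_k\rangle=-7\sigma|j-k|\min\{m_j,m_k\}\quad(j\ne k).$$
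To see that it exists, divide entry $(j,k)$ of this matrix by $\sigma\sqrt{m_jm_k}$. The diagonal entries become $29$. The absolute off-diagonal row sums become at most $14\sum_{h\ge1}h2^{-h}=28$. The matrix is therefore positive definite, and
$$\Big\|\sum_ks_kw_k\Big\|^2\ge\sigma\sum_km_ks_k^2\qquad(s\in\mathbb R^N).$$
Define $D$ by $D^*w_k=-Ld_k$. The Cauchy-Schwarz inequality gives $\sigma\|D\|^2\le2\sum_km_k^{-1}\le3/m$.

*Step 3: the function $g^*$.* Set $q_0=0$ and, for $1\le j\le N$,
$$\overline X_j=X_j-35L(0,b_j),\qquad q_j=D\overline X_j-\frac{w_j}{\sigma m_j}.$$
Then $\langle q_j,w_k\rangle=-\langle Ld_k,X_j\rangle+c_{jk}$, where
$$c_{jk}=\begin{cases}0,&j=0,\\7(k-j)4^{j-k}\le2,&1\le j<k,\\6,&j=k,\\7(j-k),&j>k.\end{cases}$$
By (4.3),
$$\langle q_k-q_j,w_k\rangle\ge0\quad(j<k),\qquad\langle q_j-q_k,w_k\rangle\ge0\quad(j>k).\tag{4.5}$$

For $0\le j\le N$, put $U_j=\sum_{k=1}^jw_k$ and $\psi_j=\sum_{k=1}^j\langle q_k,w_k\rangle$. Define
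$$\phi_j(u)=\psi_j+\langle q_j,u-U_j\rangle,\qquad g^*=\max_{0\le j\le N}\phi_j.$$
We have
$$\psi_i-\phi_j(U_i)=\begin{cases}\sum_{k=j+1}^i\langle q_k-q_j,w_k\rangle,&i\ge j,\\[2pt]\sum_{k=i+1}^j\langle q_j-q_k,w_k\rangle,&i<j.\end{cases}$$
This is nonnegative by (4.5), and it vanishes for $i\in\{j-1,j\}$. Thus $g^*(U_i)=\psi_i$ and, by convexity, $g^*=\phi_j$ on the segment $[U_{j-1},U_j]$. Hence $q_j$ is a subgradient of $g^*$ at every point of this segment. Also, $g^*\ge\phi_0=0=g^*(0)$.

*Step 4: the trajectory.* Start at $(0,0)$ and perform stages $j=1,\dots,N$. Stage $j$ consists of $m_j$ steps of the form
$$x_{n+1}=\frac{x_n+\overline X_j}2,\qquad u_{n+1}=u_n+\frac{w_j}{m_j},\qquad e_n=\frac{x_n-x_{n+1}}\tau-Lx_n-D^*u_n.$$
During this stage, $u_{n+1}\in[U_{j-1},U_j]$ and
$$u_n+\sigma D(2x_{n+1}-x_n)=u_{n+1}+\sigma q_j.$$
So (4.2) holds.

We have $\|\overline X_j-X_j\|=35$ and $\|X_{j+1}-X_j\|=\sqrt2$. If $\|x_n-X_j\|\le38$, then $\|x_{n+1}-X_j\|\le36.5$ and $\|x_{n+1}-X_{j+1}\|\le38$. By induction, $\|x_n-X_j\|\le38$ throughout stage $j$. Since $-D^*u_n\in L([X_{j-1},X_j])$, we obtain
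$$\|e_n\|\le C_\tau:=37/\tau+40.$$
After $T_N=\sum_jm_j\le m4^N$ steps, the primal iterate has norm at least $c_1N^\alpha-38$, by (4.4).

For $t>0$, multiplying the trajectory and the errors by $t$ gives another solution of (4.2), with the same $D$ and with $g^*$ replaced by $t^2g^*(\cdot/t)$.

*Step 5: assembling the blocks.* Choose $n_l\in\mathbb M$ with $n_1\ge8m$ and $n_{l+1}\ge2n_l$. Let $N_l=\lfloor\log_4(n_l/(2m))\rfloor$. Form the Hilbert direct sum of the blocks of sizes $N_l$, scaling block $l$ by $\omega_{n_l}/C_\tau$. The operators $L$ and $D$ act blockwise, and $g^*$ is the sum of the block functions.

These functions are nonnegative and vanish at $0$. Their sum therefore belongs to $\Gamma_0$, its proximity operator acts blockwise, and $(0,0)\in\overline{\mathcal F}$. Let $g$ be its conjugate. The choice of $m$ gives (i).

Start from $z_0=0$. Apply the errors of block $l$ at the times $n_l-T_{N_l}\le n<n_l$, and apply no error to that block at other times. Each block stays at $0$ until its time interval begins. The intervals are disjoint because $T_{N_l}\le n_l/2$. On the $l$th interval, $\|e_n\|\le\omega_{n_l}\le\omega_n$, which gives (ii) through (4.1). Finally,
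$$\|x_{n_l}\|\ge\omega_{n_l}\,\frac{c_1N_l^\alpha-38}{C_\tau}.$$
Since $\tilde x=0$ and $N_l\sim\log_4n_l$, this proves (iii). ∎

**Corollary 4.2.** *Let $\vartheta\in[0,\pi/2[$ and let $(\omega_n)$ be positive and nonincreasing. The following are equivalent.*

(i) *We have $\|x_n-\tilde x\|\to0$ for every instance of (3.1) that satisfies Assumption 3.5, has angle at most $\vartheta$, and satisfies $\|K_n-\overline K\|\le\omega_n$.*

(ii) *$\omega_n(\log n)^{1/2+\vartheta/\pi}\to0$.*

*Proof.* Corollary 3.11 shows that (ii) implies (i). If (ii) fails, apply Theorem 4.1 with an infinite set $\mathbb M$ on which $\omega_n(\log n)^{1/2+\vartheta/\pi}$ is bounded away from $0$. ∎

The divergent instance is infinite-dimensional, and we do not claim necessity in a fixed finite dimension. A single block, however, lives in the complex span of the vectors $d_k$ and $(0,b_k)$, with dual space $\mathbb R^N$. The logarithmic factor in (3.10) is therefore attained at iteration $n$ in dimension $O(\log n)$.

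### 4.2. The summability conditions

The next result shows that some assumption such as $\lambda>0$ is needed to weaken summability in terms of norms alone. It also shows that Corollary 3.11 cannot include the dual iterates.

**Proposition 4.3.** *Let $(\omega_n)$ be a nonnegative sequence.*

(i) *Suppose that $\sum\omega_n=+\infty$, and let $L$ be any cocoercive linear operator with $\lambda=0$. There is an instance with $\overline KH=L$, satisfying Assumption 3.2(a) and $\|K_n-\overline K\|\le\omega_n$, for which $(x_n)$ is unbounded.*

(ii) *Suppose that $\sum\omega_n^2=+\infty$. There is a finite-dimensional instance satisfying Assumption 3.5 and $\|K_n-\overline K\|\le\omega_n$ for which $(u_n)$ is unbounded.*

*Proof.* (i) In (4.2), take $D=0$, $g=0$, and $\tau<2\eta_L$. Then $W=\mathrm{Id}-\tau L$ is nonexpansive. Given $x_k$, choose $n>k$ such that $\tau\sum_{j=k}^{n-1}\omega_j\ge2(\|x_k\|+k)$. Cocoercivity and $\lambda=0$ provide unit vectors $v$ with $\|Lv\|$ arbitrarily small. Choose one such that $\|W^lv-v\|\le1/2$ for $l\le n-k$, and put $e_j=-\omega_jv$ for $k\le j<n$. Then $\langle x_n,v\rangle\ge k$. Repeat the construction from time $n$.

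(ii) Take $\mathcal H=\mathbb R$, $\mathcal L=\mathbb R^2$, $L=1$, $Dx=(x,0)$, $\tau=1/2$, and $\sigma=1$. Let $g^*(a,b)=a^2/(2b)$ if $b\ge1$, and $g^*(a,b)=+\infty$ otherwise. Assumption 3.5 holds with $\eta=1$, and $(0,(0,1))\in\overline{\mathcal F}$.

Set $e_n=\omega_n$ and write $u_n=(a_n,b_n)$. By (4.2), $a_n+2x_{n+1}-x_n=-\omega_n$. The optimality conditions of the proximal step give
$$a_{n+1}\Big(1+\frac1{b_{n+1}}\Big)=-\omega_n,\qquad b_{n+1}\ge b_n+\frac{a_{n+1}^2}{2b_{n+1}^2}\ge b_n+\frac{\omega_n^2}{8b_{n+1}^2}.$$
Hence $b_n\to+\infty$. ∎

## 5. The mismatched Loris-Verhoeven algorithm

When the primal penalty is $\frac\kappa2\|\cdot\|^2$ with $\kappa\ge0$, the mismatched LV algorithm of [5, Section 4] reads
$$
\text{for }n=0,1,\ldots\quad\left\lfloor
\begin{aligned}
t_n&=K_n(Hx_n-y)+\kappa x_n\\
v_n&=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(x_n-\tau(t_n+D^*u_n))\big)\\
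\xi_n&=x_n-\tau(t_n+D^*v_n)\\
z_{n+1}&=z_n+\Theta_n\big((\xi_n,v_n)-z_n\big).
\end{aligned}\right.\tag{5.1}
$$

**Proposition 5.1.** *In section 2.2, Notation 3.1, and Assumptions 3.2 and 3.5, take $f=0$, $\rho=0$, and*
$$L=\overline KH+\kappa\,\mathrm{Id},\qquad P(x,u)=\big(x/\tau,\ u/\sigma-\tau DD^*u\big).$$
*Then Theorems 3.4, 3.10, and 4.1 and Corollaries 3.11 and 4.2 hold for (5.1). Condition (a) of Assumption 3.2 is satisfied if $L$ is $\eta_L$-cocoercive and $\tau<2\eta_L$.*

*Proof.* With these choices, (5.1) is (3.2). The proofs in section 3 use only that $P$ is bounded, self-adjoint, and strongly positive. The last assertion follows from $\|P^{-1}(x,0)\|_P^2=\tau\|x\|^2$.

For Theorem 4.1, replace $L$ by $L-\kappa\,\mathrm{Id}$ in (4.1). During stage $j$ of Step 4, use
$$e_n=(x_n-\overline X_j)/\tau-Lx_n-D^*u_n.$$
The argument of the proximity operator is again $u_n+\sigma D\overline X_j$. Hence $u_{n+1}=u_n+w_j/m_j$ and $x_{n+1}=\overline X_j+\tau Ld_j/m_j$. Thus $\|x_n-X_j\|\le35+(1+\tau)\sqrt2$ throughout stage $j$, and $\|e_n\|$ is bounded by a constant depending only on $\tau$. Step 5 applies with these constants. ∎

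## 6. Conclusion

When the primal part is strongly monotone and the parameters satisfy Assumption 3.5, the primal iterates of the mismatched CV and LV algorithms tolerate surrogates that approach their limit at a logarithmic speed. The optimal exponent over Hilbert space problems is $1/2+\vartheta/\pi$. It equals $1/2$ for a matched limit and tends to $1$ as the angle approaches $\pi/2$. Weak convergence of the whole pair requires square summability in this class, and summability in general. We have not treated a mismatch on $D^*$, or last-iterate bounds for vanishing relaxation parameters.

## References

[1] J.-B. Baillon, *Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach*, C. R. Acad. Sci. Paris, 290 (1980), pp. 757–760.

[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

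[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[5] E. Chouzenoux, A. Contreras, J.-C. Pesquet, and M. Savanier, *Convergence results for primal-dual algorithms in the presence of adjoint mismatch*, SIAM J. Imaging Sci., 16 (2023).

[6] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, *Convergence of proximal gradient algorithm in the presence of adjoint mismatch*, Inverse Problems, 37 (2021).

[7] E. Chouzenoux, J.-C. Pesquet, and F. Roldán, *Solution of mismatched monotone+Lipschitz inclusion problems*, arXiv:2310.06402, 2023.

[8] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl., 158 (2013), pp. 460–479.

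[9] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[10] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, in Proc. COLT, 2019.

[11] B. K. Le, B. S. Mordukhovich, and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536, 2026.

[12] D. A. Lorenz and F. Schneppe, *Chambolle-Pock's primal-dual method with mismatched adjoint*, arXiv:2201.04928, 2022.

[13] I. Loris and C. Verhoeven, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011), 125007.

[14] E. Naldi and F. Schneppe, *The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method*, arXiv:2503.24141, 2025.

[15] J.-C. Pesquet and F. Roldán, *Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems*, arXiv:2608.22687, 2026.

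[16] J. Rasch and A. Chambolle, *Inexact first-order primal-dual algorithms*, arXiv:1803.10576, 2018.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970. (Section 24 contains the construction of a convex function from cyclically monotone data, on which Step 3 of Theorem 4.1 is modeled.)

[18] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, in Proc. ICML, 2013.

[19] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math., 38 (2013), pp. 667–681.

[20] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
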